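\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}

\title{Sharp Sensitivity Bounds for the Linear Assignment Problem under Independent Bounded Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much more error can an optimal assignment tolerate when the errors in its weights are independent rather than adversarial? With $N$ tasks and a unique optimum, it is known that all weights may move at once by their element-wise sensitivities divided by $2N$. For independent, bounded, zero-mean errors, we show that the smallest divisor which works with high probability on every instance is $(\gamma+o(1))N$, where
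$\gamma=(\prod_{k\ge1}(1-2^{-k})^{-1}-2)^{-1}=0.6836\ldots$
The lower bound holds for Euclidean distances in the plane, and we find the constant for every bound on the bias. If the sensitivities are instead computed from the measured weights, then under the same zero-mean errors the divisor $2\sqrt{N\ln(3/\alpha)}$ certifies a suboptimal assignment with probability at most $\alpha$. For fixed $\alpha<1/2$, the order $\sqrt N$ is necessary.
\end{abstract}

\section{Introduction}

In multi-agent control, tasks are often distributed by solving a linear assignment problem (LAP) whose weights come from sensors. The \emph{element-wise sensitivity} of an edge is the amount by which its weight alone may change before the optimal assignment does~\cite{kindervater}. Michael, Wood, Manzie and Shames~\cite{michael} proved that, with $N$ tasks, all weights may change together if each sensitivity is divided by $2N$. They used such bounds to certify assignments made from noisy data and to stop vehicles from repeatedly exchanging targets.

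The divisor $2N$ guards against $2N$ errors that all favor the same competing assignment. Independent errors partly cancel, and for a single linear constraint this reduces the necessary protection to order $\sqrt N$~\cite{bertsimas}. An optimal assignment, however, may have exponentially many competitors. We determine how much of the cancellation survives.

Most work on simultaneous perturbations is deterministic. It includes the stability radius~\cite{sotskov}, the tolerance approach~\cite{wendell,hladik} and set tolerances~\cite{jager}. On the probabilistic side, \cite{chatterjee} studies the stability of instances with random weights, and \cite{friedlander} bounds the stability radius of an instance after Gaussian smoothing. Our instance is arbitrary, and the question is whether the noise changes its optimum.

Two lines of work are closest to our arguments. The first is last passage percolation on complete acyclic digraphs~\cite{survey}. Exact constants are known for Bernoulli edge weights~\cite{dutta}, and limit theorems for combined vertex and edge weights~\cite{foss}. The second is rank verification~\cite{gutmann,sood}, which asks when the best observed alternative is truly the best. For Gaussian errors, applying~\cite{sood} to the vector of assignment costs gives a certificate with a divisor of order $\sqrt N$. That argument uses the exact Gaussian law, whereas our error laws are unknown.

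We make two contributions, both for independent bounded errors. First, when errors are proportional to the sensitivities of the true weights, we show that the best divisor remains linear in $N$, and we find its leading constant. For zero-mean errors, the divisor of~\cite{michael} can be improved by the asymptotic factor $2.925\ldots$ and no more. The lower bound is an instance whose optimum really changes, so it applies to every method of analysis. Most of the work lies in proving that no instance is asymptotically worse. Second, when zero-mean errors are compared with the sensitivities of the \emph{measured} weights, a divisor of order $\sqrt N$ suffices, and we find the best constant in the exponent of the error probability. Thus predicting that noise will be harmless requires much more margin than certifying afterwards that it was.

Section~\ref{sec:form} states the two problems. Section~\ref{sec:passage} derives the constant, and Sections~\ref{sec:lower} and~\ref{sec:upper} prove the matching bounds. Section~\ref{sec:cert} treats certification, Section~\ref{sec:uav} applies the results to vehicle guidance, and Section~\ref{sec:end} lists open questions.

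\section{Problem Formulation}\label{sec:form}

Consider a bipartite graph with tasks $[N]=\{1,\dots,N\}$, $N\ge2$, at least $N$ agents, and edge set $\mathcal E$. The edge $e=(i,j)$ joins agent $i$ to task $j$, and $\W=(w_e)$ is the vector of real weights. An assignment $\Pi$ is a matching that covers all tasks, and its cost is $f(\W,\Pi)=\sum_{e\in\Pi}w_e$. As in~\cite{michael}, we assume a unique optimizer $\Pi^*$. A perturbation $\Delta$ is \emph{allowable} if $\Pi^*$ is optimal for $\W+\Delta$. Let
\begin{equation}\label{eq:sigma}
\sigma_e=\min\{f(\W,\Pi)-f(\W,\Pi^*) : e\in\Pi\triangle\Pi^*\}.
\end{equation}
The element-wise sensitivity is $s_e=\sigma_e$ for $e\in\Pi^*$ and $s_e=-\sigma_e$ otherwise. If $\sigma_e=\infty$, then $e$ lies in all assignments or in none, and its perturbation is irrelevant.

\begin{definition}
Let $0\le\beta<1$. A \emph{$\beta$-noise} is a family $\xi=(\xi_e)_{e\in\mathcal E}$ of independent random variables in $[-1,1]$ with $|\E\xi_e|\le\beta$. A \emph{$\beta$-sign} equals $1$ with probability $p=(1+\beta)/2$ and $-1$ with probability $q=1-p$.
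\end{definition}

For $D>0$, the perturbation $\delta_e=s_e\xi_e/D$ is allowable exactly when $D\ge D^*$, where
\begin{equation}\label{eq:Dstar}
D^*=\max\Big\{0,\ \max_{\Pi\ne\Pi^*}
\frac{\sum_{e\in\Pi\triangle\Pi^*}\sigma_e\xi_e}{f(\W,\Pi)-f(\W,\Pi^*)}\Big\}.
\end{equation}
Each ratio involves at most two edges per task, with coefficients in $[0,1]$. Hence $D^*\le2N$, which is the bound of~\cite{michael}.

\begin{problem*}
(Prediction.) Find the smallest $D$ such that $D^*\le D$ with high probability for every instance and every $\beta$-noise.
(Certification.) Accept the optimizer of the measured weights if each measured sensitivity is at least $D$ times the error bound of its edge. Find the smallest $D$ for which accepting a suboptimal assignment is unlikely.
\end{problem*}

The variables $\xi_{ij}$ with a fixed task $j$ form \emph{column} $j$. Suppose that changing any one column changes a function $Z(\xi)$ by at most $4$. The bounded differences inequality~\cite{blm} then gives
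\begin{equation}\label{eq:bd}
\E\, e^{\lambda(Z-\E Z)}\le e^{2N\lambda^2},\qquad\lambda\in\mathbb R .
\end{equation}
This applies to $D^*$. For either sign and $t\ge0$, therefore,
\begin{equation}\label{eq:conc}
\Prob\big(\pm(D^*-\E D^*)\ge t\big)\le e^{-t^2/(8N)}.
\end{equation}
For prediction it thus suffices to find the largest value of $\E D^*$.

\section{Passage Constant}\label{sec:passage}

The answer will be given by the constant
\begin{equation}\label{eq:gamma}
\gamma=\gamma(\beta)=2p^2\Big(\prod_{j\ge1}\frac{1+\beta q^{j-1}}{1-q^{j+1}}-1\Big)^{-1}.
\end{equation}
For example, $\gamma(0)=0.6836\ldots$, $\gamma(1/2)=1.229\ldots$, and $\gamma(\beta)\to2$ as $\beta\to1$.

It arises in the following model. Partition a finite set $U$ into linearly ordered blocks. Attach a variable $\zeta_X$ to each block $X$, and a variable $\zeta_{uv}$ to each pair with $u$ in an earlier block than $v$. A \emph{chain} is a strictly increasing sequence of blocks $X_1,\dots,X_r$, with weight
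\[
\sum_{i\le r}\zeta_{X_i}+\sum_{i<r}\ \max_{u\in X_i,\,v\in X_{i+1}}\zeta_{uv}.
\]
Let $Y$ be the largest weight of a chain, the empty chain having weight $0$. For the rooted version, prepend a block $\{o\}$ of weight $0$, with new variables $\zeta_{ov}$. Let $M$ be the largest weight of a chain starting at $\{o\}$.

\begin{lemma}\label{lem:passage}
Suppose the variables are independent.
(a) If they lie in $[-1,1]$ and have means at most $\beta$, then $\E Y\le\gamma|U|+1$.
(b) If they are $\beta$-signs and all blocks are singletons, then $\E M\ge\gamma|U|-2$.
Moreover, $\gamma\le2$.
\end{lemma}

\begin{proof}
The function $Y$ is convex and nondecreasing in each variable. Replacing the variables one at a time by $\beta$-signs therefore cannot decrease $\E Y$. Since $Y\le M+1$, it suffices to study $M$ for $\beta$-signs.

The \emph{level} of an element is the largest weight of a rooted chain ending at its block. All levels are even integers. Reveal the blocks in order. As in the infinite-bin model~\cite{survey}, track the highest level $M$ so far and the number $\kappa$ of elements at that level. Initially $(M,\kappa)=(0,1)$.

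Suppose $\kappa=k$ and the next block $X$ has size $b$. If one of the $kb$ pairs from the highest level to $X$ has sign $+1$, then $X$ has level $M+1+\zeta_X$. Otherwise it has level $M-1+\zeta_X$, because all other levels are at most $M-2$. Put
\[
P_k=p(1-q^k),\qquad Q_k=pq^k+q(1-q^k)=q+\beta q^k .
\]
The state moves to $(M+2,b)$ with probability $P_{kb}$, moves to $(M,k+b)$ with probability $Q_{kb}$, and otherwise stays put. Note that $P_k+Q_k=1-q^{k+1}$ and $Q_k\le2pq\le\frac12$.

Define the bounded sequence
\[
T_k=\frac1{p^2q^{k-1}}\Big(\prod_{j\ge k}\frac{1+\beta q^{j-1}}{1-q^{j+1}}-1\Big),
\]
so that $\gamma T_1=2$. Using $\beta+q^2=p^2$, substitution gives
\begin{equation}\label{eq:rec}
(P_k+Q_k)T_k=1+Q_kT_{k+1}.
\end{equation}
Thus $T_k$ is an average of $1/P_k$ and $T_{k+1}$, with weight at most $2/3$ on the latter. Iterating, $T_k$ is an average of the numbers $1/P_j$, $j\ge k$, which decrease to $1/p$. Hence
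\[
1/p\le T_{k+1}\le T_k\le1/P_k,
\]
and in particular $\gamma\le2$. Let $A=T_1-T_2$ and $B=T_2-1/p$. Then
\[
pA=\frac{p(1-p^2T_2)}{1-q^2}\le\frac q{1+q}\le\frac13,\qquad
pB\le\frac{q^2}{1-q^2}\le\frac13 .
\]
It follows that $A,B\le\frac23$ and $pT_1\le\frac53$.

The expected increment of $M-\gamma T_\kappa$ is $\gamma\Phi$, where
\[
\Phi=P_{kb}(T_1+T_k-T_b)+Q_{kb}(T_k-T_{k+b}).
\]
We check that $\Phi\le b$.
\begin{itemize}
\item If $b=1$, then $\Phi=1$ by~\eqref{eq:rec}.
\item If $b=2$ and $k=1$, then \eqref{eq:rec} at index $2$ gives $\Phi=1+(2P_2+Q_2)A\le1+2pA+A/2\le2$.
\item If $b=2$ and $k\ge2$, then $\Phi\le pT_1+B/2\le2$.
\item If $b\ge3$, then $\Phi\le pT_1+A+B\le3$.
\end{itemize}
Summing over the blocks gives $\E M\le\gamma|U|+\gamma\,\E T_\kappa-2$, with equality when all blocks are singletons. Both claims follow from $0\le\gamma T_\kappa\le2$.
\end{proof}

\section{Construction of a Lower Bound}\label{sec:lower}

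The singleton model is realized by a convoy on a straight road, together with one long-range vehicle in a parallel lane.

\begin{theorem}\label{thm:lower}
For every $N\ge2$ there are $N$ agents and $N$ targets in the plane, with Euclidean distances as weights and a unique optimizer, such that for every $\beta\in[0,1)$ the noise consisting of independent $\beta$-signs satisfies
\[
\E D^*\ge\gamma(\beta)N-10 .
\]
\end{theorem}

\begin{proof}
For $i<N$, place agent $i$ at $(i,0)$ and target $i$ at $(i+\frac12,0)$. Place agent $N$ at $(-L,\sqrt L)$ and target $N$ at $(L,\sqrt L)$. Subtract from each distance the signed horizontal displacement from the agent to the target. This shifts all assignment costs equally. For $i,j<N$ the new weights are
\[
\tilde w_{ij}=\begin{cases}0,&i\le j,\\ 2(i-j)-1,&i>j.\end{cases}
\]
Also $\tilde w_{NN}=0$, while $\tilde w_{iN}$ and $\tilde w_{Nj}$ tend to $\frac12$ as $L\to\infty$. Fix $L$ so that they all lie within $\frac1{2N}$ of $\frac12$.

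The identity has cost $0$. Any other assignment either reassigns agent $N$ or contains an edge with $j<i<N$, so it costs at least $1-1/N$. Thus the identity is the unique optimizer, and $\sigma_e\ge1-1/N$ for all $e$.

Given $i_1<\dots<i_r<N$ with $r\ge1$, use the edges $(N,i_1),(i_1,i_2),\dots,(i_r,N)$ and leave the other agents unchanged. This assignment costs at most $1+1/N$, so its coefficients in~\eqref{eq:Dstar} lie in $[1-2/N,1]$. Its ratio is therefore at least
\[
\xi_{Ni_1}+\sum_{a\le r}\xi_{i_ai_a}+\sum_{a<r}\xi_{i_ai_{a+1}}+\xi_{i_rN}+\xi_{NN}-4 .
\]
The first three terms form the weight of a rooted chain on $N-1$ singletons, with agent $N$ as the root. Together with $D^*\ge0$, this gives $D^*\ge M-6$. By Lemma~\ref{lem:passage}, $\E D^*\ge\gamma(N-1)-8\ge\gamma N-10$.
\end{proof}

\begin{example}
On this instance, add to each distance a fair random sign times $\sigma_e/(0.68N)$. By~\eqref{eq:conc}, the original assignment remains optimal with probability only $e^{-\Omega(N)}$.
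\end{example}

\section{Matching Upper Bound}\label{sec:upper}

A general instance has no preferred order of the tasks, and its sensitivities may occupy many scales. We first supply a short list of orders. The next lemma is a form of directed low-diameter decomposition~\cite{seymour95,bnw}, and we include the standard ball-growing proof. A pair $(u,v)$ is \emph{backward} in an ordered partition if $v$ lies in an earlier block than $u$.

\begin{lemma}\label{lem:orders}
Let $d:[N]^2\to[0,\infty]$ vanish on the diagonal and satisfy the triangle inequality. There is a list of at most $N^2$ ordered partitions of $[N]$ with two properties. First, $d\le1$ within every block. Second, for any distinct $v_1,\dots,v_n$ with $\sum_i d(v_i,v_{i+1})\le m$, some listed partition makes at most $8m\ln N\log_2N+1$ of the pairs $(v_i,v_{i+1})$ backward.
\end{lemma}

\begin{proof}
Start with one block. Suppose that a block $S$ contains $x,y$ with $d(x,y)>1$. The sets $\{v\in S:d(x,v)\le\frac12\}$ and $\{v\in S:d(v,y)\le\frac12\}$ are disjoint, so we may choose one of size at most $|S|/2$. Draw a fresh exponential variable $R$ of rate $\nu=4\ln N$. Let $A$ be the chosen set with its radius reduced to $\min(R,\frac12)$. Replace $S$ by $(S\setminus A,A)$ if the first set was chosen, and by $(A,S\setminus A)$ otherwise. The process stops after fewer than $N$ splits.

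Condition on the earlier splits and let $u,v\in S$. A split of the first kind makes $(u,v)$ backward only if $u\in A$ and $v\notin A$. Unless $R>\frac12$, this requires $d(x,u)\le\frac12$ and
\[
d(x,u)\le R<d(x,u)+d(u,v).
\]
By memorylessness, the probability is at most $\nu\,d(u,v)\Prob(u\in A)+N^{-2}$. For the second kind the same bound holds with $\Prob(v\in A)$. Each element belongs to $A$ in at most $\log_2N$ splits. Hence $(u,v)$ ends up backward with probability at most $2\nu\,d(u,v)\log_2N+1/N$.

By Carath\'eodory's theorem, these $N(N-1)$ probabilities are reproduced by a distribution on at most $N^2$ of the outcomes. Averaging along $v_1,\dots,v_n$ completes the proof.
\end{proof}

A competing assignment may pass through the same region several times and collect favorable errors on each pass. Such returns, however, close cheap cycles and so reduce the sensitivities. Inequality~\eqref{eq:load} below balances these two effects.

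\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ such that every instance with $N\ge2$ tasks and a unique optimizer, and every $\beta$-noise, satisfy
\[
\E D^*\le\gamma(\beta)N+K(N\ln N)^{3/4}.
\]
\end{theorem}

\begin{proof}
We bound each ratio in~\eqref{eq:Dstar} by a member of a small family of random variables. Fix an integer $1\le m\le N$. None of the choices below depends on $\xi$.

\emph{Step 1: Exchange cycles.}
Label the agents so that $\Pi^*=\{(j,j):j\in[N]\}$, and form a multidigraph on $\{0\}\cup[N]$. Each edge $(i,j)\notin\Pi^*$ gives an arc of cost $w_{ij}-w_{jj}$ into $j$. Its tail is $i$, or $0$ if agent $i$ is unassigned. Add arcs $j\to0$ of cost $0$.

For a directed cycle $C$, let $\mathcal E(C)$ consist of the edges corresponding to its arcs and the edges $(j,j)$ at its tasks. Then $\Pi^*\triangle\mathcal E(C)$ is an assignment, whose excess cost is the cost $c(C)>0$ of the cycle. Conversely, every $\Pi\triangle\Pi^*$ is a disjoint union of such sets. Hence
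\[
D^*=\max\Big\{0,\max_C\frac{g(C)}{c(C)}\Big\},\qquad
g(C)=\sum_{e\in\mathcal E(C)}\sigma_e\xi_e .
\]
By adding differences of vertex potentials we may assume that all arc costs are nonnegative. Let $d$ be the shortest-path distance. Since closed walks decompose into cycles, \eqref{eq:sigma} implies the following fact.

\smallskip\noindent
$(*)$ The cost of a closed walk with at least one arc is at least $\sigma_e$ for the edge $e$ of any of its arcs, and at least $\sigma_{jj}$ for any task $j$ on it.
\smallskip

\emph{Step 2: Scale.}
Fix $C$. Its tasks form a path $v_1\to\dots\to v_n$, which is closed by one arc or through $0$. So $\mathcal E(C)$ consists of $n$ diagonal edges, $n-1$ path edges and one closing edge. Let $\mu\le c(C)$ be the largest $\sigma_e$ over the diagonal and path edges.

If $c(C)>2N\mu$, then $g(C)/c(C)\le2$. Otherwise let $\Lambda$ be the least multiple of $\mu/N$ exceeding $c(C)$. As $\mu$ has at most $N^2$ possible values, $\Lambda$ has at most $3N^4$. Multiply all costs, distances and sensitivities by $m/\Lambda$. Now $c(C)<m\le(1+1/N)c(C)$. Since $g(C)/c(C)\le2N$,
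\begin{equation}\label{eq:scale}
g(C)/c(C)\le g(C)/m+2 .
\end{equation}

\emph{Step 3: Runs and return times.}
For each $\Lambda$ fix a list as in Lemma~\ref{lem:orders}, and choose from it a partition suited to our path. Let $t(v)$ be the cost of the path from $v_1$ to $v$. Cut the path at every backward arc and wherever $\lfloor t\rfloor$ changes. This leaves consecutive \emph{runs} $R_1,\dots,R_k$, with
\[
k\le k_0:=m+8m\ln N\log_2N+1 .
\]
Each run costs less than $1$ and meets the blocks in nondecreasing order. Let $h_a$ be the first vertex of $R_a$, and put
\[
t_a=\lfloor t(h_a)\rfloor,\qquad B_a=\{v\in[N]:d(h_a,v)\le1\}\supseteq R_a .
\]
Extend these by $h_{a+k}=h_a$, $B_{a+k}=B_a$ and $t_{a+k}=t_a+m$. For $v\in B_a$, let $b>a$ be the least index with $v\in B_b$, and set $r_a(v)=t_b-t_a\in\{0,\dots,m\}$. Telescoping gives
\begin{equation}\label{eq:tel}
\sum_{a\le k:\ v\in B_a}r_a(v)\le m\qquad(v\in[N]).
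\end{equation}

If $v\in R_a$, follow $C$ from $v$ until the start $h_b$ of run $b$, and return to $v$ by a shortest path. This closed walk costs at most $(t_b-t_a+1)+1$. By $(*)$,
\begin{equation}\label{eq:amp}
\sigma_e\le r_a(v)+2
\end{equation}
for every diagonal or path edge $e$ of $R_a$ from $v$ onwards.

\emph{Step 4: Pieces.}
For each $a\le k$, label each block met by $R_a$ with the minimum of $r_a(v)$ over the vertices $v$ of $R_a$ in that block or an earlier one. The labels are nonincreasing along the run. So the vertices of $R_a$ in blocks labeled $l$ form a subpath $R_{a,l}$, which we call a \emph{piece} if it is nonempty. There are at most $k_0(m+1)$ pieces.

For each piece, let $U_{a,l}$ consist of all $v\in B_a$ such that $r_a(v)\ge l$ and the block of $v$ lies between the first and last blocks of $R_{a,l}$, inclusive. Then $R_{a,l}\subseteq U_{a,l}$. For fixed $a$ these sets are disjoint, so \eqref{eq:tel} yields
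\begin{equation}\label{eq:load}
\sum_{(a,l):\ v\in U_{a,l}}l\le m\qquad(v\in[N]).
\end{equation}

Call an edge of $R_{a,l}$ \emph{active} if it joins different blocks, or if it is $(v,v)$ and $\{v\}$ is a block. An active edge occurs at or after a vertex that attains the label $l$. Hence $\sigma_e\le l+2$ by~\eqref{eq:amp}.

Every other edge of the piece has $\sigma_e\le2$ by $(*)$. Indeed, an arc $u\to v$ within a block costs less than $1$, and $d(v,u)\le1$. If $v$ shares its block with some $u\ne v$, then $d(v,u)+d(u,v)\le2$.

\emph{Step 5: Comparison with chains.}
For each piece with $l\ge1$, give $U_{a,l}$ the induced ordered partition. Let $Y_{a,l}$ be the value $Y$ of Section~\ref{sec:passage} for the variables
\[
\zeta_{uv}=\min(\sigma_{uv}/l,1)\,\xi_{uv},\quad
\zeta_{\{v\}}=\min(\sigma_{vv}/l,1)\,\xi_{vv}.
\]
The first formula is used when $(u,v)\in\mathcal E$, and the second when $\{v\}$ is a block of the full partition. All other variables are $0$. Set
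\[
Z=\frac1m\sum_{(a,l):\,l\ge1}l\,Y_{a,l}\ \ge0 .
\]

Within each piece, replace $\sigma_e$ by $\min(\sigma_e,l)$ on active edges and by $0$ on the other edges. By Step~4, this changes $g(C)$ by at most $4N$ in total. The blocks met by a piece form a chain, so the piece now contributes at most $lY_{a,l}$, or $0$ if $l=0$. The edges outside the pieces, including the closing edge, are as numerous as the pieces, and each has $\sigma_e\le c(C)<m$. With~\eqref{eq:scale},
\begin{equation}\label{eq:dom}
g(C)/c(C)\le Z+4N/m+k_0(m+1)+2 .
\end{equation}

Lemma~\ref{lem:passage}(a) and~\eqref{eq:load} give
\[
\E Z\le\gamma N+k_0(m+1).
\]
Column $v$ affects $Y_{a,l}$ only if $v\in U_{a,l}$. In any chain it affects at most one block term and one maximum, each by at most $2$. By~\eqref{eq:load} it changes $Z$ by at most $4$, so $Z$ satisfies~\eqref{eq:bd}.

\emph{Step 6: Counting.}
The function $Z$ is determined by $\Lambda$, the partition, the number $k$, the pairs $(h_a,t_a)$, and the first and last blocks of the pieces. As $C$ varies, $Z$ therefore ranges over a family $\mathcal F$ with
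\[
|\mathcal F|\le3N^6k_0(Nm)^{k_0}(N^2+1)^{k_0(m+1)}=e^{O(m^2\ln^3N)}.
\]
If $\mathcal F$ is empty, then $D^*\le2$. Otherwise \eqref{eq:bd} and Jensen's inequality give
\begin{align*}
\E\max_{Z\in\mathcal F}(Z-\E Z)
&\le\inf_{\lambda>0}\frac{\ln|\mathcal F|+2N\lambda^2}{\lambda}\\
&=\sqrt{8N\ln|\mathcal F|}.
\end{align*}
Combining this with~\eqref{eq:dom},
\[
\E D^*\le\gamma N+O\big(N/m+m^2\ln^2N+m\sqrt N\ln^{3/2}N\big).
\]
The choice $m=\lceil N^{1/4}\ln^{-3/4}N\rceil$ proves the theorem.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, with~\eqref{eq:conc}, show that the best divisor for prediction is $(\gamma(\beta)+o(1))N$.

\section{Certification from Measurements}\label{sec:cert}

Now only the weights $\hat w_e=w_e+\bar\epsilon_e\xi_e$ are observed. The error bounds $\bar\epsilon_e>0$ are fixed and known, and they may differ between edges. Let $\hat\Pi$ be an optimizer for $\hat\W$, and compute $\hat\sigma_e$ from $\hat\W$ and $\hat\Pi$ by~\eqref{eq:sigma}.

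\begin{definition}
The \emph{test with divisor $D>0$} accepts $\hat\Pi$ if $\hat\sigma_e\ge D\bar\epsilon_e$ for every edge $e$.
\end{definition}

For $D=2N$ this is the certificate obtained from Proposition~1 of~\cite{michael}. By~\eqref{eq:sigma}, the test accepts $\Pi$ exactly when, for all $\Pi'\ne\Pi$,
\begin{equation}\label{eq:accept}
f(\hat\W,\Pi')-f(\hat\W,\Pi)\ge D\max_{e\in\Pi\triangle\Pi'}\bar\epsilon_e .
\end{equation}
We will show that noise vectors which lead to different accepted assignments are far apart in the metric
\[
\rho(x,x')=\sum_{j=1}^N\Big(\max_i(x_{ij}-x'_{ij})_++\max_i(x'_{ij}-x_{ij})_+\Big).
\]
The sharp exponent requires an improvement of~\eqref{eq:bd} for this metric.

\begin{lemma}\label{lem:conc}
If $\psi:[-1,1]^{\mathcal E}\to\mathbb R$ is $1$-Lipschitz for $\rho$ and $\xi$ is a $\beta$-noise, then
$\E\, e^{\lambda(\psi(\xi)-\E\psi(\xi))}\le e^{N\lambda^2}$ for all $\lambda\in\mathbb R$.
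\end{lemma}

\begin{proof}
First take a single column, so that $\rho\le4$. For $\theta\in[0,1)$, the function $h_\theta=\lfloor\psi/2+\theta\rfloor$ takes values in $\{n,n+1,n+2\}$ for some integer $n$. Let $a$ and $b$ be the probabilities of $n+2$ and $n$. Two points with these values are at distance more than $2$, so they are incomparable in the coordinatewise order.

We use Seymour's inequality for incomparable families~\cite{seymour73}, whose short proof we recall. Let $I$ and $J$ be the upward and downward closures of the compact set $\{h_\theta=n+2\}$. This set lies in $I\cap J$, and $\{h_\theta=n\}$ lies in $I^c\cap J^c$. By Harris' inequality~\cite{blm}, an increasing and a decreasing event are nonpositively correlated under a product measure. So $a\le\Prob(I)\Prob(J)$ and $b\le\Prob(I^c)\Prob(J^c)$. Cauchy--Schwarz now gives $\sqrt a+\sqrt b\le1$.

It follows that $1-a-b\ge2\sqrt{ab}$, so the generating polynomial $b+(1-a-b)z+az^2$ has only real roots. Thus $h_\theta-n$ is distributed as a sum of two independent Bernoulli variables. Hoeffding's lemma gives $\E\,e^{2\lambda(h_\theta-\E h_\theta)}\le e^{\lambda^2}$. Since $\psi=2\int_0^1h_\theta\,d\theta$, Jensen's inequality proves the claim for one column.

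In general, reveal the columns one at a time. The conditional expectation of $\psi$ is $1$-Lipschitz in the column just revealed, so each martingale increment contributes a factor of at most $e^{\lambda^2}$.
\end{proof}

\begin{theorem}\label{thm:cert}
For every instance, all positive error bounds, every $\beta$-noise and every $D>2\beta N$, the probability that the test accepts an assignment that is suboptimal for $\W$ is at most
\[
3\exp\big(-(D-2\beta N)^2/(4N)\big).
\]
\end{theorem}

\begin{proof}
Let $z=\exp(-(D-2\beta N)^2/(4N))$, and let $S_\Pi$ be the set of noise vectors for which $\Pi$ is accepted. These sets are closed and pairwise disjoint.

Suppose $\Pi$ is suboptimal. Apply~\eqref{eq:accept} with $\Pi'=\Pi^*$ and divide by the maximum on its right side. We see that on $S_\Pi$ a fixed sum of at most $2N$ independent variables is at least $D$. Each lies in $[-1,1]$ and has mean at most $\beta$. Hoeffding's inequality gives $\Prob(S_\Pi)\le z$.

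Next let $x\in S_\Pi$ and $x'\in S_{\Pi'}$ with $\Pi\ne\Pi'$. Adding the two instances of~\eqref{eq:accept} cancels the true weights:
\begin{multline*}
\sum_{e\in\Pi'\setminus\Pi}\bar\epsilon_e(x_e-x'_e)+\sum_{e\in\Pi\setminus\Pi'}\bar\epsilon_e(x'_e-x_e)\\
\ge2D\max_{e\in\Pi\triangle\Pi'}\bar\epsilon_e .
\end{multline*}
Each sum has at most one term per column, so $\rho(x,x')\ge2D$.

Let $S$ and $S'$ be nonempty unions of the sets $S_\Pi$ over two disjoint families of assignments. Take $\psi=\rho(\cdot,S)$ and an independent copy $\xi'$ of $\xi$. Lemma~\ref{lem:conc}, applied at $\pm\lambda$ with $\lambda=D/(2N)$, gives
\begin{align*}
\Prob(S)\Prob(S')&\le\Prob\big(\psi(\xi')-\psi(\xi)\ge2D\big)\\
&\le e^{2N\lambda^2-2\lambda D}=e^{-D^2/(2N)}\le z^2 .
\end{align*}

Suppose the suboptimal assignments have total acceptance probability above $3z$. Collect them one at a time until their total first exceeds $z$. This total is at most $2z$, so the remaining ones also have total above $z$. This contradicts the last display.
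\end{proof}

\begin{example}\label{ex:polygon}
Place agents and targets alternately at the vertices of a regular $2N$-gon, with Euclidean weights and $\bar\epsilon_e=1$. Two edge-disjoint assignments $\Pi^*,\Pi'$ use only sides. Scale the polygon so that all others cost at least $D+2N+2$ more. Then move one target a distance $\frac12$ towards its agent in $\Pi^*$. Now $\Pi'$ is suboptimal, by at most $1$.

Let the errors be independent $\beta$-signs on $\Pi^*$ and negated $\beta$-signs on $\Pi'$. By~\eqref{eq:accept}, the test accepts $\Pi'$ whenever the sum of these $2N$ $\beta$-signs is at least $D+1$. By the central limit theorem, for fixed $\beta$ and a fixed error probability $\alpha<\frac12$ one needs $D\ge2\beta N+\Omega(\sqrt N)$. For $\beta=0$ and $\sqrt N\ll D\ll N$, the binomial tail is $\exp(-(1+o(1))D^2/(4N))$. Hence the constant $4$ in Theorem~\ref{thm:cert} cannot be reduced.
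\end{example}

\section{Multi-Vehicle Guidance}\label{sec:uav}

Consider the scenario of~\cite{michael} with stationary targets. At each step the Euclidean distances are measured and the LAP is solved again. Assigned vehicles then move straight towards their targets, and the others wait. Repeated changes of assignment are known as churning.

\begin{prop}
Let $\Pi^*$ be the unique optimizer for the initial true distances, with values $\sigma_e$ as in~\eqref{eq:sigma}. Suppose that at each of $n$ steps, conditionally on the past, the errors are independent, have mean zero and are at most $\sigma_e/D$ in magnitude. If $0<\alpha<1$ and
\[
D\ge\gamma(0)N+K(N\ln N)^{3/4}+\sqrt{8N\ln(n/\alpha)},
\]
then $\Pi^*$ is selected at all $n$ steps with probability at least $1-\alpha$.
\end{prop}

\begin{proof}
While the vehicles follow $\Pi^*$, its cost falls by the total distance traveled. By the triangle inequality, no other assignment's cost falls by more. So $\Pi^*$ is again the unique measured optimizer if $D^*<D$, where $D^*$ is evaluated for the initial instance and the current normalized errors. By Theorem~\ref{thm:upper} and~\eqref{eq:conc}, this fails with conditional probability at most $\alpha/n$. Sum over the steps.
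\end{proof}

By Theorem~\ref{thm:lower}, the coefficient $\gamma(0)$ cannot be lowered even for $n=1$.

The vehicles may instead commit to the first assignment that passes the test of Section~\ref{sec:cert}. Suppose again that the errors are conditionally independent with mean zero, and that their bounds are fixed before each measurement. With $D=2\sqrt{N\ln(3n/\alpha)}$, the probability of committing to a currently suboptimal assignment within $n$ steps is at most $\alpha$. For $N=100$, $n=1$ and $\alpha=10^{-3}$, the divisor $57$ can replace $200$. This probability is not conditioned on acceptance, and the test need not accept. Any deterministic certificate, including the recursive one of~\cite{michael}, can be used alongside it at no additional risk.

\section{Concluding Remarks}\label{sec:end}

For independent, bounded, zero-mean errors, the best divisor is $(0.6836\ldots+o(1))N$ for prediction and of order $\sqrt N$ for certification. Both lower bounds are attained in the Euclidean plane.

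We do not know the true order of the remainder in Theorem~\ref{thm:upper}. The constant $\gamma(\beta)$ is a worst case over error laws, and the constant for a prescribed law, such as the uniform one, remains open. Errors in vehicle or target positions couple the weights and are outside our model.

\end{document}
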